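\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cS}{\mathcal{S}}

\begin{document}

\title{Information-Theoretic Delay-Throughput Tradeoff in ICMNs\\ with Poisson Meetings of $B$ Bits Each}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In an intermittently connected mobile network (ICMN) with Poisson meetings, the delay of any routing algorithm grows at least linearly with its throughput. The known proof counts copies of packets, so it does not apply to network coding. This paper proves a tradeoff for all protocols. Each pair of the $n$ nodes meets at rate $\beta$, and a meeting carries $B$ bits, control information included. Coding across flows, feedback, storage and computation are unrestricted. For permutation traffic at a fraction $\rho\le1$ of the routing capacity, we show that the delay is $\Omega\big(\rho/(\beta(B+\ln(1/\rho)))\big)$ for every $n$ and $B$. This is the routing bound divided by $B+\ln(1/\rho)$. It holds for the mean delay and for any deadline met by four fifths of the packets, and it extends to unequal meeting rates and general unicast traffic. We then show that the dependence on $B$ is nearly sharp. For fixed $B\ge400$, fixed $\rho$ between $2^{-B}$ and a constant multiple of $1/\ln B$, and $n\to\infty$, an XOR-based protocol delivers all but a vanishing fraction of the packets by a deadline within a factor $O(\ln^3B)$ of the bound.

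\medskip\noindent\textbf{Keywords:} Intermittently Connected Mobile Network (ICMN) $\cdot$ Delay-Throughput Tradeoff $\cdot$ Network Coding $\cdot$ Control Overhead $\cdot$ Poisson Process
\end{abstract}

\section{Introduction}\label{sec:intro}

In intermittently connected mobile networks (ICMNs), nodes communicate only during brief meetings, and data travels between meetings in the memory of moving nodes. A source does not know which nodes its destination will meet next. It can shorten the wait by spreading its data more widely, but this uses meetings that other flows need. The resulting tradeoff between delay and throughput is a basic limit of these networks.

Neely and Modiano~\cite{NM} quantified this tradeoff for cell-partitioned networks with i.i.d.\ mobility. Chen, Shen, Zhu and Jiang~\cite{CSZJ} did so for the ICMN model of Groenevelt, Nain and Koole~\cite{GNK}, in which the pairs of $n$ nodes meet according to independent Poisson processes of rate $\beta$. They showed that the routing capacity per flow is $\mu=n\beta/4$, and that a routing algorithm with throughput $\lambda$ and mean delay $\overline D$ must satisfy
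\begin{equation}\label{eq:old}
\frac{\overline D}{\lambda}\ \ge\ \frac{1-\ln2}{2(n-1)\beta^2}.
\end{equation}
When each node meets others at a constant total rate, this reads $\overline D/\lambda=\Omega(n)$.

These results leave open whether \eqref{eq:old} is a limit of the network or only a limit of routing. There are two obstacles. First, the proof counts the nodes that hold a copy of a packet. One coded packet can serve many destinations at once, so this count has no meaning under coding. Second, replacing copies by entropy is not enough. Every destination collects its own side information, and the network can learn what it has collected and adapt later transmissions to it. In broadcast channels, such adaptation gives gains that grow without bound in the number of receivers~\cite{Wang,GGT,MAT}.

In this paper we establish a tradeoff for arbitrary protocols. We keep the assumption of~\cite{CSZJ} that a meeting carries a fixed number of bits, call this number $B$, and charge all communication to it. The main idea is that adapting to a destination's meetings requires information about those meetings, which takes up the same bits as the data. We show that one bit of such information is worth at most about $B$ bits of delivered data. Our contributions are the following.

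\begin{itemize}
\item We prove that \eqref{eq:old} holds for every protocol, up to a factor $O(B+\ln(1/\rho))$, where $\rho=\lambda/\mu\le1$. The bound holds for all $n$ and $B$. It allows nonlinear coding across flows, feedback and unlimited buffers, and it has a version for arbitrary meeting rates and unicast traffic.
\item We construct a protocol that gains a factor of order $B/\ln^3B$ over routing while paying for all of its control traffic. This result is for fixed $B\ge400$, loads below a constant multiple of $1/\ln B$, and $n\rho^2\to\infty$. It allows a vanishing fraction of packets to miss the deadline. It shows that the factor $B$ in the lower bound cannot be replaced by $B^{1-\epsilon}$.
\item We give two case studies. If $\beta=\Theta(1/n)$, $B$ is polylogarithmic in $n$ and $n^{-O(1)}\le\rho\le1$, then every protocol has $\overline D/\lambda\ge n/\mathrm{polylog}(n)$. For such $B$, delivering one packet per node along a permutation takes $\sqrt n$ meetings per node, up to polylogarithmic factors.
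\end{itemize}

Section~\ref{sec:related} reviews related work and Section~\ref{sec:model} defines the model. Section~\ref{sec:main} contains the results, their proofs and the case studies. Section~\ref{sec:conclusion} concludes.

\section{Related Works}\label{sec:related}

Grossglauser and Tse~\cite{GT} showed that mobility permits constant throughput per flow. The associated delay was studied in~\cite{NM,EMPS}, and for Poisson meetings in~\cite{CSZJ}, which is the closest work to ours. In all of these papers, relays forward or replicate unmodified packets.

Coding was later introduced for several mobility models. Ying, Yang and Srikant~\cite{YYS} used rateless codes under a deadline with a small loss probability, and we use a criterion of the same kind. Kong, Yeh and Soljanin~\cite{KYS} used Reed--Solomon codes to remove a logarithmic factor from the delay under random walk mobility. Zhang, Zhu and Fang~\cite{ZZF} analyzed random linear coding. To our knowledge, no converse in this line of work covers arbitrary coding across flows with feedback. Control traffic is also usually left out of the accounting (see the footnote on handshaking in~\cite{KYS}). Treating it as part of the communication problem goes back to Gallager~\cite{Gal}.

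Our protocol borrows its coding principle from broadcast channels with feedback: packets overheard by unintended receivers are combined into packets that serve larger and larger sets of receivers. This principle was developed by Wang~\cite{Wang} and by Gatzianas, Georgiadis and Tassiulas~\cite{GGT} for erasure channels, and by Maddah-Ali and Tse~\cite{MAT} for multi-antenna channels. In~\cite{GGT}, the cost of telling receivers about each other's receptions becomes negligible as the packet length grows with the number of receivers fixed. We work in the opposite regime, where this cost limits the gain. The converses in these works use physically degraded channels, whereas ours is a hybrid argument against a passive observer. The idea of letting the observer sample a constant factor more often than a destination was suggested by Talagrand's ``control by several points''~\cite{Tal} and its information-theoretic proof by Dembo~\cite{Dem}. We prove the inequality that we need directly.

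\section{System Models and Definitions}\label{sec:model}

Entropy $H$, mutual information $I$ and relative entropy $\KL$ are measured in nats. We write $\lg$ for $\log_2$, and ``w.h.p.'' for ``with probability tending to one''.

\subsection{Network Model}

There are $n\ge2$ nodes with distinct identities, a common clock, and unlimited memory and computing power. They know the network parameters and the source-destination pairs. They share a random seed that is independent of the meetings and the traffic.

Each meeting produces a \emph{transcript} in $\{0,1\}^B$, where $B\ge1$, and both participants record it. The \emph{history} of a node consists of the arrival times and payloads of its own packets, together with the time, partner and transcript of each of its meetings so far. A \emph{protocol} specifies each transcript as an arbitrary measurable function of the time, the seed, and the identities and histories of the two participants. There is no other communication.

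This definition covers any two-way conversation of $B$ bits. In~\cite{CSZJ}, a fair coin selects one transmitter at each meeting. We call a protocol \emph{one-way} if it follows this rule and the transcript does not depend on the receiver's history. Our lower bound holds for all protocols, while our construction is one-way.

\subsection{Mobility Model}

Each pair $\{u,v\}$ meets according to a Poisson process of rate $\beta_{uv}\ge0$, independently of the other pairs. Put
\[
\nu_u=\sum_{v\ne u}\beta_{uv},\qquad \nu_\Sigma=\sum_u\nu_u,\qquad \beta_u^*=\max_{v\neq u}\beta_{uv}.
\]

\subsection{Traffic Model}

Each flow has a source and a different destination. Packets arrive according to independent Poisson processes, with total rate $\lambda_u$ at node $u$, and $\Lambda=\sum_u\lambda_u>0$. Payloads are independent and uniform on $\{0,1\}^B$. Payloads, arrivals and meetings are mutually independent.

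The \emph{homogeneous network} is the one studied in~\cite{CSZJ}. There $\beta_{uv}=\beta$ for all pairs, and node $u$ sends one flow of rate $\lambda$ to $\varphi(u)$, where $\varphi$ is a permutation without fixed points. Its \emph{load} is $\rho=\lambda/\mu$, with $\mu=n\beta/4$.

\subsection{Performance Metrics}

Packets are named by a rule that depends only on the arrival times of their flow. Examples are a sequence number, or a time interval together with a rank within that interval. At every time, a destination has an estimate of the payload for each name, computed from its history, the time and the seed.

\textbf{Miss ratio.} A packet \emph{misses} the deadline $D$ if its estimate is wrong $D$ time units after its arrival. The miss ratio is the upper limit, as $t\to\infty$, of the expected number of such packets arriving in $[0,t]$, divided by $\Lambda t$.

\textbf{Optimal deadline.} $D^*$ is the infimum of the deadlines $D>0$ at which some protocol has miss ratio at most $1/5$.

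\textbf{Mean delay.} The delay of a packet is the time from its arrival until its estimate becomes permanently correct. The mean delay $\overline D$ is the upper limit of the expected total delay of the packets arriving in $[0,t]$, divided by $\Lambda t$. By Markov's inequality, every protocol satisfies
\begin{equation}\label{eq:markov}
\overline D\ \ge\ D^*/5 .
\end{equation}

\section{Delay-Throughput Tradeoff}\label{sec:main}

We first state the tradeoff for the homogeneous network. We then prove necessity and sufficiency in turn, and finish with the case studies.

\subsection{Main Result}

\begin{theorem}\label{thm:main}
Consider the homogeneous network at load $0<\rho\le1$.
\begin{enumerate}
\item[(i)] For all $n$ and $B$,
\begin{equation}\label{eq:main}
\frac{D^*}{\lambda}\ \ge\ \frac{1}{450\,\big(B+9+\ln(1/\rho)\big)\,(n-1)\beta^2}.
\end{equation}
For every protocol, $\overline D/\lambda$ is at least one fifth of the right side.
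\item[(ii)] Fix $B\ge400$, and let $K$ be the largest power of two with $5K\lg(2K)\le B$. Let $n\to\infty$ with $\rho\le1/(3000\lg K)$ and $n\rho^2\to\infty$. Then there is a one-way protocol whose miss ratio tends to zero at the deadline
\begin{equation}\label{eq:ach}
D=10^5\,\frac{(\lg K)^2}{K}\cdot\frac{\rho}{\beta}.
\end{equation}
\end{enumerate}
\end{theorem}

Since $K=\Theta(B/\ln B)$ and $\lambda/((n-1)\beta^2)\ge\rho/(4\beta)$, the two parts combine as follows.

\begin{corollary}\label{cor:tight}
There are absolute constants $c,C>0$ with the following property. For fixed $B\ge400$, fixed $\rho$ with $2^{-B}\le\rho\le1/(3000\lg B)$, and all sufficiently large $n$,
\[
c\,\frac{\rho}{\beta B}\ \le\ D^*\ \le\ C\,\frac{\rho\ln^3B}{\beta B}.
\]
\end{corollary}

\subsection{Proof of Necessity}\label{sec:necessity}

The core of the proof is a bound on the information that can be delivered in a time window $(0,T]$. Consider a finite family $W$ of independent finite-valued messages, each with a source and a different destination. Let $U_v$ be the subfamily with source $v$, and $W^v$ the subfamily with destination $v$. Node $v$ starts with history $U_v$, and its history at time $T$ is denoted by $V_v$.

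\begin{lemma}\label{lem:window}
Let $0<\delta\le1/256$ and $b=\ln(2^B/\delta)$. Every deterministic protocol satisfies
\begin{equation}\label{eq:window}
\sum_v I(W^v;V_v)\ \le\ 15(b+1)\,T\sum_u\beta_u^*\Big(H(U_u)+\tfrac12\nu_uTB\ln2\Big)+4\delta T\nu_\Sigma .
\end{equation}
\end{lemma}

We will compare each destination with one passive observer, who reads the histories of randomly chosen nodes without affecting them. The observer is the same for all destinations, so its entropy is shared among the flows. A destination can learn much more about its messages than the observer only if later observations depend on whom that destination met. This dependence is paid for from the same entropy.

We need two inequalities. Let $\psi(x)=x\ln x-x+1$. Then $0\le\psi(x)\le(x-1)^2$ for $x\ge0$, and $\KL(a\|q)=\sum_iq_i\psi(a_i/q_i)$ for probability vectors $a\ll q$. Indices with $q_i=0$ are omitted.

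The first inequality bounds the benefit of selecting one of several $B$-bit strings in a biased way. Its error term is linear in the relative entropy of the bias. This is what makes the final tradeoff linear.

\begin{lemma}\label{lem:select}
Let $\delta$ and $b$ be as in Lemma~\ref{lem:window}. Let $G$ be a finite-valued random variable. Let $X$ and $Y_1,\dots,Y_k$ be functions of $G$, with $Y_u\in\{0,1\}^B$, and let $Y_0$ be constant. Let $A\in\{0,\dots,k\}$ have conditional law $a=a(\cdot\mid G)$, and let $q$ be a fixed law with $a\ll q$ almost surely. Then
\[
I(X;A,Y_A)\ \le\ (b+1)\,\E\,\KL(a\|q)+2\sum_{u=1}^kq_u\big(I(X;Y_u)+2\delta\big).
\]
\end{lemma}

\begin{proof}
For $u\ge1$ define
\[
Q_u(y)=(1-\delta)\Pr\{Y_u=y\}+\delta2^{-B},\qquad \ell_u=\ln\frac{P_{Y_u|X}(Y_u\mid X)}{Q_u(Y_u)} .
\]
These definitions give
\begin{equation}\label{eq:ell}
\ell_u\le b,\qquad \E e^{-\ell_u}\le1,\qquad \E\ell_u\le I(X;Y_u)-\ln(1-\delta)\le I(X;Y_u)+2\delta .
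\end{equation}
Put $O=(A,Y_A)$ and $O'=(A',Y_{A'})$, where $A'$ has law $q$ and is independent of $G$. Let $Q$ give mass $q_0$ to $(0,Y_0)$ and mass $q_uQ_u(y)$ to $(u,y)$. Then
\begin{align}
I(X;O)&\le\E\ln\frac{P_{O|X}(O\mid X)}{Q(O)}
=\KL(P_{X,O}\|P_{X,O'})+\sum_{u\ge1}\E[a_u\ell_u]\nonumber\\
&\le\E\,\KL(a\|q)+\sum_{u\ge1}q_u\,\E[(a_u/q_u)\ell_u].\label{eq:split}
\end{align}
The last step is data processing applied to the laws of $(G,A)$ and $(G,A')$.

We claim that, for $x\ge0$ and $\ell\le b$,
\begin{equation}\label{eq:young}
x\ell\ \le\ b\psi(x)+2\ell+e^{-\ell}-1 .
\end{equation}
Let $f(y)=e^y-1-y$. Young's inequality $xy\le\psi(x)+e^y-1$ at $y=\ell/b$ gives $x\ell\le b\psi(x)+\ell+bf(\ell/b)$. It remains to check that $bf(\ell/b)\le f(-\ell)$. Note that $b\ge9\ln2>6$. If $\ell\le0$, then $bf(\ell/b)\le f(\ell)$ by convexity, and $f(\ell)\le f(-\ell)$. If $0\le\ell\le b$, then
\[
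bf(\ell/b)\le\frac{3\ell^2}{4b}\le\frac{\ell^2}{2+b}\le\frac{\ell^2}{2+\ell}\le f(-\ell).
\]
Here we used $f(y)\le\frac34y^2$ on $[0,1]$, then $b\ge6$, and finally $e^{-\ell}\ge(2-\ell)/(2+\ell)$. This proves \eqref{eq:young}.

By \eqref{eq:ell} and \eqref{eq:young},
\[
\E[(a_u/q_u)\ell_u]\le b\,\E\psi(a_u/q_u)+2\big(I(X;Y_u)+2\delta\big).
\]
Substitute this into \eqref{eq:split} and use $\sum_{u\ge1}q_u\psi(a_u/q_u)\le\KL(a\|q)$.
\end{proof}

The second inequality shares the bias of one meeting among the nodes. Let $a$ be a law on the set consisting of all node pairs and a symbol $0$, which stands for no meeting. Write $a^v$ for the induced law of the partner of $v$, where the partner is $0$ if $v$ does not take part.

\begin{lemma}\label{lem:share}
If $a\ll q$ and $q_0\ge2/3$, then $\sum_v\KL(a^v\|q^v)\le5\,\KL(a\|q)$.
\end{lemma}

\begin{proof}
Let $\Delta_v=\sum_{e\ni v}(a_e-q_e)$. Since $q^v_0\ge2/3$ and $\psi(x)\le(x-1)^2$,
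\[
\KL(a^v\|q^v)\le\sum_{e\ni v}q_e\psi(a_e/q_e)+\tfrac32\Delta_v^2 .
\]
Every pair has two members, so the first terms sum to at most $2\KL(a\|q)$. Also $|\Delta_v|\le\frac12\|a-q\|_1$ and $\sum_v|\Delta_v|\le2\|a-q\|_1$. Hence $\sum_v\Delta_v^2\le\|a-q\|_1^2\le2\KL(a\|q)$ by Pinsker's inequality.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:window}]
\emph{Step 1: Discrete steps.} Choose $R$ so large that the numbers $q_{uv}=\beta_{uv}/R$ sum to at most $1/4$ over all pairs, and the numbers $p_u=3\beta^*_u/R$ sum to at most $1$. Take a Poisson process of rate $R$ on $(0,T]$, with $N$ epochs. Give the epochs independent labels $A_1,\dots,A_N$, each equal to $\{u,v\}$ with probability $q_{uv}$ and to $0$ with the remaining probability. The epochs labeled $\{u,v\}$ are the meetings of that pair. This reproduces the meeting process exactly.

The epochs are independent of $W$, so conditioning on them cannot decrease $I(W^v;V_v)$. We fix them now and average at the end. All random variables below are then finite-valued. Let $V_v(t)$ be the history of $v$ after step $t$, and let $F_t=(W,A_1,\dots,A_t)$. All histories after step $t$ are functions of $F_t$.

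\emph{Step 2: The observer.} Let $J=(J_1,\dots,J_N)$ have independent entries and be independent of $W$ and $A=(A_1,\dots,A_N)$. Each $J_t$ equals $u$ with probability $p_u$, and $0$ with the remaining probability. Define
\[
Z_t=(J_t,V_{J_t}(t-1)),
\]
with $Z_t=0$ if $J_t=0$. Write $Z_{>t}=(Z_{t+1},\dots,Z_N)$ and $Z=Z_{>0}$.

Let $\Pi_t$ be the set of nodes that appear in $J_{>t}$. Put $\bar A_t=A_t$ if $A_t$ is a pair that intersects $\Pi_t$, and $\bar A_t=*$ otherwise. A history lists all earlier meetings of its node. Therefore $Z_{>t}$ determines $\bar A_t$, and when $\bar A_t\ne*$ it also determines the transcript at step $t$.

Let $\Gamma$ list, in order, the initial messages and the transcripts in all the observed histories. The steps and partners in those histories are determined by $J$ and $\bar A=(\bar A_1,\dots,\bar A_N)$. Hence
\begin{equation}\label{eq:Zfun}
Z\text{ is a function of }(\Gamma,\bar A,J).
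\end{equation}
The pair $(\bar A,J)$ also determines the number of transcripts in $\Gamma$. Node $u$ has on average $(t-1)\nu_u/R$ meetings before step $t$, and $J_t$ is independent of them. Thus
\begin{equation}\label{eq:budget}
H(\Gamma\mid\bar A,J)\le\sum_{t=1}^N\sum_up_u\Big(H(U_u)+\frac{(t-1)\nu_u}{R}B\ln2\Big).
\end{equation}

\emph{Step 3: Replacing the observer by the destination.} Define
\[
\Phi_t^v=I\big(W^v;V_v(t),Z_{>t}\big),\qquad 0\le t\le N.
\]
We want to bound $\sum_v\Phi_N^v$. Fix $t\ge1$ and $v$, and put $C=(V_v(t-1),Z_{>t})$. Let $O$ be the partner and transcript of $v$ at step $t$, or a constant if $v$ has no meeting. The chain rule and the independence of $J_t$ from $(W,A,J_{>t})$ give
\begin{align}
\Phi_t^v-\Phi_{t-1}^v&=I(W^v;O\mid C)-I(W^v;Z_t\mid C)\nonumber\\
&=I(W^v;O\mid C)-\sum_up_u\,I\big(W^v;V_u(t-1)\mid C\big).\label{eq:incr}
\end{align}

Let $G=(F_{t-1},Z_{>t})$. Let $a$ be the conditional law of $A_t$ given $G$, and let $\tilde q$ be its conditional law given $(J_{>t},\bar A_t)$. Note that $G$ determines $C$, and $C$ determines $(J_{>t},\bar A_t)$. In particular $a\ll\tilde q$ almost surely. Put
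\[
\kappa_t=\E\,\KL(a\|\tilde q)=I\big(A_t;F_{t-1},Z_{>t}\mid J_{>t},\bar A_t\big).
\]

Fix a value $c$ of $C$. If $\bar A_t\ne*$, then $c$ determines $O$, so $I(W^v;O\mid C=c)=0$.

Suppose instead that $\bar A_t=*$. Given $J_{>t}$, this event contains $\{A_t=0\}$, which has probability at least $3/4$. Therefore $\tilde q_0\ge3/4$ and $2\tilde q_{uv}\le\frac83q_{uv}\le p_u$. For $u\ne v$, let $Y_u$ be the transcript that $u$ and $v$ would produce if they met at step $t$. It is a function of $G$. Given $C=c$, it is a function of $V_u(t-1)$ alone. Apply Lemma~\ref{lem:select} conditionally on $C=c$, with $X=W^v$, with the partner of $v$ as the selected index, and with reference law $\tilde q^v$. We obtain
\begin{align*}
I(W^v;O\mid C=c)\le{}&(b+1)\,\E\big[\KL(a^v\|\tilde q^v)\mid C=c\big]\\
&+\sum_up_u\,I\big(W^v;V_u(t-1)\mid C=c\big)+4\delta\sum_{u\ne v}\tilde q_{uv}.
\end{align*}
After averaging over $c$, the middle term is absorbed by the negative term in \eqref{eq:incr}. Moreover,
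\[
\E[\mathbf 1\{\bar A_t=*\}\tilde q_{uv}]=\Pr\{A_t=\{u,v\},\bar A_t=*\}\le q_{uv}.
\]
The laws $a$ and $\tilde q$ do not depend on $v$. Summing over $v$ and using Lemma~\ref{lem:share} therefore yields
\begin{equation}\label{eq:step}
\sum_v(\Phi_t^v-\Phi_{t-1}^v)\le5(b+1)\kappa_t+4\delta\nu_\Sigma/R .
\end{equation}

\emph{Step 4: Charging the observer's entropy.} The entries $J_1,\dots,J_t$ are jointly independent of all the variables in the definition of $\kappa_t$, so they can be added to the conditioning. By \eqref{eq:Zfun},
\[
\kappa_t\le I\big(A_t;F_{t-1},\bar A,\Gamma\mid J,\bar A_t\big)=I\big(A_t;\Gamma\mid F_{t-1},\bar A,J\big).
\]
The equality holds because, given $J$, the variables $W,A_1,\dots,A_N$ are independent and each $\bar A_s$ is a function of $A_s$. The chain rule now gives
\begin{equation}\label{eq:kappa}
\sum_t\kappa_t\le I(A;\Gamma\mid W,\bar A,J).
\end{equation}

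Next, $W^v$ and $U_v$ are independent, so $\Phi_0^v=I(W^v;Z\mid U_v)\le I(W^v,U_v;Z)$. Number the messages $W_1,W_2,\dots$. By independence, any subfamily $W_{\mathcal I}$ satisfies $I(W_{\mathcal I};Z)\le\sum_{i\in\mathcal I}I(W_i;Z\mid W_{<i})$. Each message belongs to exactly two of the families $(W^v,U_v)$. Since $W$ is independent of $(\bar A,J)$, it follows that
\begin{equation}\label{eq:init}
\sum_v\Phi_0^v\le2I(W;Z)\le2I(W;\Gamma\mid\bar A,J).
\end{equation}
The two conditional mutual informations in \eqref{eq:kappa} and \eqref{eq:init} sum to at most $H(\Gamma\mid\bar A,J)$. Summing \eqref{eq:step} over $t$, we get
\[
\sum_v\Phi_N^v\le5(b+1)\,H(\Gamma\mid\bar A,J)+4\delta N\nu_\Sigma/R .
\]
Insert \eqref{eq:budget} and average over the epochs, using $\E N=RT$ and $\E[N(N-1)]=(RT)^2$. This gives \eqref{eq:window}.
\end{proof}

We now pass from one window to continuing traffic. The argument does not need homogeneity.

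\begin{theorem}\label{thm:general}
Consider arbitrary meeting rates and unicast flows with $\lambda_u\le\nu_u$ for all $u$. If a protocol has miss ratio at most $1/5$ at a deadline $D>0$, then
\[
\Lambda\ \le\ 450\,\Big(B+7+\ln\frac{\nu_\Sigma}{\Lambda}\Big)\,D\sum_u\beta_u^*\nu_u .
\]
\end{theorem}

\begin{proof}
Cut time into intervals of length $D$. In some interval $(t_0,t_0+D]$, the expected number of arrivals that miss the deadline is at most $\Lambda D/4$. Let $W$ consist of the payloads arriving in that interval. Condition on the seed, all arrival times, all other payloads, and all meetings up to $t_0$. This changes neither the uniform law of the payloads in $W$ nor the law of the later meetings. Give each source its part of $W$ at time $t_0$. We are then in the setting of Lemma~\ref{lem:window} with $T=2D$, and each relevant estimate is a function of its destination's final history. Below, $\E$ averages over the conditioning.

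Let $\pi_i$ be the conditional probability that payload $i$ is estimated correctly at its deadline, and let $d(\cdot\|\cdot)$ denote binary relative entropy. Independence of the payloads and data processing give $\sum_vI(W^v;V_v)\ge\sum_id(\pi_i\|2^{-B})$. The expected number of payloads is $\Lambda D$, and $\E\sum_i\pi_i\ge\frac34\Lambda D$. The function $d(\cdot\|2^{-B})$ is convex, and it is increasing on $[2^{-B},1]$. By Jensen's inequality,
\begin{equation}\label{eq:fano}
\E\sum_vI(W^v;V_v)\ \ge\ \Lambda D\,d(\tfrac34\|2^{-B})\ \ge\ \Lambda DB/8 .
\end{equation}
For the last step, $d(\frac34\|\frac12)>0.13$, and $d(\frac34\|2^{-B})\ge\frac34B\ln2-0.57\ge B/8$ when $B\ge2$.

We also have $\E H(U_u)=\lambda_uDB\ln2\le\nu_uDB\ln2$. Take $\delta=\Lambda/(256\nu_\Sigma)$ in Lemma~\ref{lem:window}. Together with \eqref{eq:fano}, this gives
\[
\frac{\Lambda DB}{8}\le60\ln2\,(b+1)BD^2\sum_u\beta_u^*\nu_u+\frac{\Lambda D}{32}.
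\]
Hence $\Lambda\le640\ln2\,(b+1)D\sum_u\beta^*_u\nu_u$. Finally, $640\ln2<450$ and $b+1\le B+7+\ln(\nu_\Sigma/\Lambda)$.
\end{proof}

In the homogeneous network, $\Lambda=n\lambda$, $\beta_u^*=\beta$, $\nu_u=(n-1)\beta\ge\lambda$ and $\nu_\Sigma/\Lambda\le4/\rho$. Theorem~\ref{thm:general} and \eqref{eq:markov} therefore prove Theorem~\ref{thm:main}(i).

\subsection{Proof of Sufficiency}\label{sec:sufficiency}

The protocol groups the destinations into blocks of size $K$. A relay gives its packet to the first member of the block that it can transmit to, which is $K$ times faster than waiting for a particular member. The block then uses the misdelivered packets as side information. Each member must learn what the others received, and this is what restricts $K$ to about $B/\ln B$.

Let $K\ge16$ be as in Theorem~\ref{thm:main}(ii). A transmission consists of a header of $\lg(2K)$ bits and a \emph{word} of $B'=B-\lg(2K)$ bits. The header gives a position in a block or marks the transmission as empty. We have
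\begin{equation}\label{eq:Bprime}
B'\ge4K\lg(2K),\qquad B'\ge B/2 .
\end{equation}
For a block $\cD$ of $K$ destinations, let $\cS=\varphi^{-1}(\cD)$. Designate $n'=n-2K$ nodes outside $\cS\cup\cD$ as its relays.

A \emph{round} consists of two frames of length $\theta$. Its senders are either the members of $\cS$ or the members of $\cD$. Each sender prepares one word for every relay. In the first frame, the senders transmit these words whenever they can, and each relay keeps the first word that it gets from this set of senders. In the second frame, the relay passes that word, with its sender's position, to the first member of $\cD$ to which it can transmit. Disjoint blocks can run the same type of round simultaneously. Indeed, a transmission belongs to the block of its transmitter in the first frame, and to the block of its receiver in the second.

Each ordered pair has transmission opportunities at rate $\beta/2$. So the relays of a block act independently, and each one links a uniformly random sender to an independent, uniformly random member of $\cD$ with probability
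\[
\sigma=\big(1-e^{-K\beta\theta/2}\big)^2 .
\]
Each member of $\cD$ receives on average $M=\sigma n'/K$ words per round. We will choose $\theta$ so that $M$ is a multiple of $128K$ and $M\to\infty$.

We use two types of round. All random choices are drawn independently from the shared seed.
\begin{itemize}
\item In a \emph{broadcast round}, each sender has $M/(2K)$ words. For each relay it prepares a uniformly random $\mathbb F_2$-linear combination of them.
\item In a \emph{list round} with parameter $\alpha\ge1$, each sender has a list of $M/\alpha$ words. For each relay it prepares a uniformly random entry of the list.
\end{itemize}
A receiver sees the relay's identity and the sender's position. It therefore knows the coefficients or the list index without any further header.

\begin{lemma}\label{lem:round}
Fix a block and $\alpha$, and let $M\to\infty$.
\begin{enumerate}
\item[(a)] W.h.p., a broadcast round delivers the words of every sender to every member of $\cD$.
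\item[(b)] Before a list round, fix any $\Theta(M)$ entries and any $S\subseteq\cD$. The fraction of these entries whose set of receivers is exactly $S$ converges in probability to $p^{|S|}(1-p)^{K-|S|}$, where $p=1-e^{-\alpha/K}$.
\item[(c)] After a list round, one broadcast round within $\cD$ w.h.p.\ tells every member the indices of the entries that each member received.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) W.h.p., each receiver gets $(1+o(1))M/K$ random equations from each sender. A set of $k+s$ independent uniform vectors fails to span $\mathbb F_2^k$ with probability at most $2^{-s}$. There are only $K^2$ sender-receiver pairs.

(b) A relay delivers a given entry to a given receiver with probability $\sigma\alpha/(K^2M)=\alpha/(Kn')$, and it makes at most one delivery. For two distinct entries, the $2K$ numbers of copies at the receivers are thus coordinates of a multinomial vector. They converge to independent Poisson variables of mean $\alpha/K$, and their joint law does not depend on which two entries were chosen. Chebyshev's inequality gives the claim.

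(c) W.h.p., each member has received at most $2M$ entries out of at most $KM$. There are at most $(eK/2)^{2M}\le(2K)^{2M}$ such subsets. A report therefore needs $2M\lg(2K)$ bits, which is at most $MB'/(2K)$ by \eqref{eq:Bprime}. Apply (a).
\end{proof}

We call the broadcast round in (c) a \emph{report round}. Algorithm~\ref{alg:block} delivers one batch of each flow destined for $\cD$.

\begin{algorithm}[t]
\caption{Coded delivery for one block.}\label{alg:block}
\begin{algorithmic}[1]
\STATE Each source in $\cS$ encodes its batch of $M/64$ words into a list of $M$ independent, uniformly random $\mathbb F_2$-linear combinations.
\STATE Run a list round from $\cS$ to $\cD$ with $\alpha=1$, and then a report round.
\STATE Each $h\in\cD$ takes, from each flow, the first $M/(16K)$ entries that were received by $h$ alone. These form its list. An entry of the flow destined for $d$ gets the label $\{d\}$.
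\FOR{$j=1,2,4,\dots,K/16$}
\STATE Pad each list to length $M/(16j)$ with unlabeled zero words. Run a list round within $\cD$ with $\alpha=16j$, and then a report round.
\STATE For each entry with label $S$ and at least $j$ receivers outside $S$, choose a uniformly random $j$-subset $S'$ of those receivers. Give the entry the type $(S,S')$.
\STATE Within each list, pair entries of type $(S,S')$ with entries of type $(S',S)$, in list order. Replace each pair by its XOR, labeled $S\cup S'$. Discard all other entries.
\ENDFOR
\STATE Pad each list to length $M/(2K)$ and send it in a broadcast round within $\cD$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:block}
Algorithm~\ref{alg:block} uses at most $2\lg K$ rounds. W.h.p., every member of $\cD$ recovers its batch.
\end{lemma}

\begin{proof}
There are $\lg K-2$ list rounds, as many report rounds, and one final round. This number is fixed, so by Lemma~\ref{lem:round} all broadcasts succeed w.h.p. All members of $\cD$ can then compute the labels, types and pairings in every list. Each iteration at least halves the padded length of a list, so the padding instructions are valid.

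\emph{Number of entries.} In line 2, the limiting fraction of a source's entries that are received by $h$ alone is
\[
(1-e^{-1/K})\,e^{-(K-1)/K}\ge\frac1{2eK}>\frac1{16K}.
\]
So line 3 succeeds w.h.p.

We claim that, when the labels have size $j$, each list contains
\begin{equation}\label{eq:count}
(\gamma_j+o(1))\,\frac{M}{16j\binom Kj}
\end{equation}
entries with each possible label. Here $o(1)$ tends to zero in probability, and
\[
\gamma_1=1,\qquad\gamma_{2j}=(1-\epsilon_j)\gamma_j,\qquad
\epsilon_j=\Pr\big\{\mathrm{Bin}(K-j,\,1-e^{-16j/K})<j\big\}.
\]
For $j\le K/16$, this binomial variable has mean $m\ge15(1-e^{-1})j\ge9j$ and variance at most $m$. Hence $\epsilon_j\le m/(m-j)^2\le9/(64j)$, and every $\gamma_j$ is at least $1-9/32>1/2$.

The claim holds for $j=1$. Suppose that it holds for $j$. By Lemma~\ref{lem:round}(b), a fraction $1-\epsilon_j+o(1)$ of the entries with label $S$ get a type. By symmetry and the law of large numbers, these are asymptotically evenly divided among the $j$-subsets $S'$ disjoint from $S$. All types thus have the same count up to $o(M)$, and all but $o(M)$ typed entries are paired. The resulting $(\gamma_{2j}+o(1))M/(32j)$ sums are asymptotically evenly divided among the labels of size $2j$. This proves \eqref{eq:count}.

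\emph{Decoding.} Suppose that $d$ knows an entry whose label contains $d$. If the label is $\{d\}$, the entry is a coded word from the source of $d$. Otherwise the entry is $z\oplus z'$, where $z$ has type $(S,S')$, $z'$ has type $(S',S)$, and $d\in S$. By the definition of its type, $z'$ was received by every member of $S$. So $d$ recovers $z$, whose label again contains $d$. Repeating this step gives one coded word from the source of $d$. Different final entries give coded words with different indices, because the lists in line 3 are disjoint and no entry is paired twice.

The final labels have size $K/8$, so one eighth of the possible labels contain $d$. Hence $d$ obtains
\[
K\cdot(\gamma_{K/8}+o(1))\frac M{2K}\cdot\frac18\ \ge\ \frac M{32}
\]
coded words w.h.p. Their indices are independent of the coefficients chosen in line 1. They therefore determine the $M/64$ words of the batch w.h.p.
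\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Divide time into cycles of length $L=8\theta\lg K$. In the first half of a cycle, run Algorithm~\ref{alg:block} on $\lfloor n/K\rfloor$ disjoint blocks. In the second half, run it on one block containing the remaining destinations. The batch of a flow consists of its first $M/128$ packets from the preceding cycle, padded with zeros. These fit in $M/64$ words by \eqref{eq:Bprime}. Excess packets are dropped. Packets are named by cycle and rank, so a failure affects no later batch. Every decoded packet is available within time $2L$ of its arrival.

Put $y=K\beta\theta/2$, and first take $y=3000\rho\lg K\le1$. Since $1-e^{-y}\ge(1-e^{-1})y$, for large $n$ we have
\[
M\ge0.39\,\frac{y^2n}{K},\qquad \lambda L=\frac{4\rho ny\lg K}{K},\qquad\text{and hence}\qquad\frac{M}{\lambda L}\ge290 .
\]
Both $M$ and $\lambda L$ tend to infinity, because $n\rho^2\to\infty$. Now decrease $\theta$ by a factor $1+o(1)$ so that $M$ becomes a multiple of $128K$. We still have $M\ge256\lambda L$ for large $n$.

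The number of arrivals of a flow in a cycle is Poisson with mean $\lambda L\to\infty$, and a batch has room for at least twice this mean. The fraction of dropped packets therefore tends to zero. The success of Algorithm~\ref{alg:block} is ensured by events that depend only on the meetings and the seed. By Lemma~\ref{lem:block}, the fraction of packets in failed batches also tends to zero. Finally,
\[
2L=\frac{32y\lg K}{K\beta}\le96000\,\frac{(\lg K)^2}{K}\cdot\frac\rho\beta ,
\]
which is below the deadline \eqref{eq:ach}.
\end{proof}

\subsection{Case Studies}\label{sec:cases}

\emph{Constant node density.} At constant density, range and speed, the meeting rates used in~\cite{GNK,CSZJ} satisfy $\beta=\Theta(1/n)$, so that $\mu=\Theta(1)$. In the Poisson model with such a rate, Theorem~\ref{thm:main}(i) gives
\[
\frac{\overline D}{\lambda}=\Omega\Big(\frac{n}{B+\ln(1/\rho)}\Big)
\]
for every protocol. For fixed $B$ and fixed load $\rho<1$, the delay is therefore $\Omega(n)$. This is the order of the delay $(n-1)/(\mu-\lambda)$ of the two-hop algorithm in~\cite{CSZJ}. More generally, a mean delay of $O(n^{1-\gamma})$ at a fixed load requires $B=\Omega(n^\gamma)$ bits per meeting. These statements concern the Poisson model, and not the trajectories that it is used to approximate.

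\emph{One packet per node.} Lemma~\ref{lem:window} also bounds the time needed to deliver a single permutation. Equivalently, it bounds permutation routing by asynchronous gossip with uniformly random partners.

\begin{corollary}\label{cor:single}
In the homogeneous network, let every node hold one uniform $B$-bit payload at time $0$, with no later arrivals. Suppose that at time $T$ the expected fraction of correctly estimated payloads is at least $3/4$. Then the mean number of meetings per node, $\tau=(n-1)\beta T$, satisfies
\[
\tau\ \ge\ \sqrt{\frac{n-1}{51(B+7+\ln n)}}-1 .
\]
A one-way protocol meets the requirement with $\tau=O(\sqrt n)$.
\end{corollary}

\begin{proof}
We may assume $\tau\le n$. Condition on the seed and apply Lemma~\ref{lem:window} with $\delta=1/(256n)$. As in \eqref{eq:fano}, the average of the left side is at least $nB/8$. Dividing by $nB$ gives
\[
\frac18\le\frac{11(b+1)\,\tau(1+\tau/2)}{n-1}+\frac1{64}.
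\]
Hence $(\tau+1)^2\ge(n-1)/(51(b+1))$, and $b+1\le B+7+\ln n$.

For the upper bound, each source sends its payload at every opportunity up to time $T/2$. After that, a node transmitting to $d$ sends the payload destined for $d$ if it has it, and the zero string otherwise. Node $d$ outputs a nonzero string received after time $T/2$ if there is one, and zero otherwise. Each of the $n-2$ relays succeeds independently with probability $(1-e^{-\beta T/4})^2$. So $T=O(1/(\beta\sqrt n))$ suffices.
\end{proof}

\begin{remark}
The gain in Theorem~\ref{thm:main}(ii) comes from coding and not from the deadline criterion. Suppose that packets are delivered only by forwarding unmodified copies, one per meeting. Originals and copies are created at total rate at most $n\lambda+\binom n2\beta\le3n\mu$. The holder of each meets the destination within time $D$ with probability at most $\beta D$. Delivering four fifths of the packets on time thus requires $\frac45n\lambda\le3n\mu\beta D$, and so $D\ge\rho/(4\beta)$ for every $B$.
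\end{remark}

\begin{remark}
The lower bound needs control information to be charged. If all past meetings were announced to all nodes for free, Algorithm~\ref{alg:block} would need neither headers nor report rounds. Its analysis would then give \eqref{eq:ach} for every fixed power of two $K\ge16$, whatever the value of $B$. With $\rho=1/(3000\lg K)$ and $K$ large, this deadline is below the bound \eqref{eq:main}.
\end{remark}

\section{Conclusions}\label{sec:conclusion}

We proved a delay-throughput tradeoff for arbitrary protocols in ICMNs with Poisson meetings of $B$ bits each. When control traffic counts toward these bits, the linear tradeoff known for routing holds up to a factor $O(B+\ln(1/\rho))$. For fixed $B$, loads in the range of Corollary~\ref{cor:tight} and large $n$, the optimal deadline is $\rho/(\beta B)$ up to a factor $O(\ln^3B)$.

Several questions remain open. We have not closed the gap of $\ln^3B$, and we do not know whether the term $\ln(1/\rho)$ is needed. The protocol is an asymptotic construction: its constants are large, and its analysis needs $n\rho^2$ to be at least exponential in $K$. It therefore does not show whether the lower bound is tight when $B$ grows polynomially with $n$.

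\begin{thebibliography}{99}
\bibitem{CSZJ} Y.~Chen, Y.~Shen, J.~Zhu and X.~Jiang, ``Capacity and delay-throughput tradeoff in ICMNs with Poisson meeting process,'' arXiv:1310.8374, 2013.
\bibitem{Dem} A.~Dembo, ``Information inequalities and concentration of measure,'' \emph{Ann. Probab.}, vol.~25, 1997.
\bibitem{EMPS} A.~El Gamal, J.~Mammen, B.~Prabhakar and D.~Shah, ``Optimal throughput-delay scaling in wireless networks, Part I: The fluid model,'' \emph{IEEE Trans. Inf. Theory}, vol.~52, 2006.
\bibitem{Gal} R.~G. Gallager, ``Basic limits on protocol information in data communication networks,'' \emph{IEEE Trans. Inf. Theory}, vol.~22, 1976.
\bibitem{GGT} M.~Gatzianas, L.~Georgiadis and L.~Tassiulas, ``Multiuser broadcast erasure channel with feedback: Capacity and algorithms,'' \emph{IEEE Trans. Inf. Theory}, vol.~59, 2013. arXiv:1009.1254.
\bibitem{GNK} R.~Groenevelt, P.~Nain and G.~Koole, ``The message delay in mobile ad hoc networks,'' \emph{Perform. Eval.}, vol.~62, 2005.
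\bibitem{GT} M.~Grossglauser and D.~Tse, ``Mobility increases the capacity of ad hoc wireless networks,'' \emph{IEEE/ACM Trans. Netw.}, vol.~10, 2002.
\bibitem{KYS} Z.~Kong, E.~M. Yeh and E.~Soljanin, ``Coding improves the throughput-delay trade-off in mobile wireless networks,'' arXiv:0908.4211, 2009.
\bibitem{MAT} M.~A. Maddah-Ali and D.~Tse, ``Completely stale transmitter channel state information is still very useful,'' \emph{IEEE Trans. Inf. Theory}, vol.~58, 2012. arXiv:1010.1499.
\bibitem{NM} M.~J. Neely and E.~Modiano, ``Capacity and delay tradeoffs for ad hoc mobile networks,'' \emph{IEEE Trans. Inf. Theory}, vol.~51, 2005.
\bibitem{Tal} M.~Talagrand, ``Concentration of measure and isoperimetric inequalities in product spaces,'' \emph{Publ. Math. IH\'ES}, vol.~81, 1995.
\bibitem{Wang} C.-C. Wang, ``Capacity of 1-to-$K$ broadcast packet erasure channels with channel output feedback,'' arXiv:1010.2436, 2010.
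\bibitem{YYS} L.~Ying, S.~Yang and R.~Srikant, ``Coding improves the optimal delay-throughput trade-offs in mobile ad-hoc networks: Two-dimensional i.i.d.\ mobility models,'' arXiv:cs/0611144, 2006.
\bibitem{ZZF} C.~Zhang, X.~Zhu and Y.~Fang, ``On the improvement of scaling laws for large-scale MANETs with network coding,'' \emph{IEEE J. Sel. Areas Commun.}, vol.~27, pp.~662--672, 2009.
\end{thebibliography}

\end{document}
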